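# Tuning Convex Penalties for the Retrained Model at a Near-Parametric Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify K-fold cross-validation by refilling each held-out fold with fitted values plus residuals borrowed at random from another fold. For arbitrary convex penalties, the model retrained at the selected parameter has in-sample error at most $1+\delta+O(1/K)$ times that of the best full-sample fit, plus a remainder of order $\delta^{-1}\sqrt{KJ/n}$ up to logarithms, where $J$ is the number of penalty parameters. The noise must be i.i.d. and sub-Gaussian, but its law is unknown. The design is any fixed design satisfying a condition on the folds. For a large enough constant number of random folds, this condition follows from small leverage, from a ridge of order $K\log n/n$ with a bounded kernel, or from an entropy bound. Ordinary cross-validation with fixed $K$ satisfies no such inequality, and without a condition on the design no method does.

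## 1 K-Fold Cross-Validation

We observe $y_i=g^*(x_i)+\epsilon_i$ for $i\in D=\{1,\dots,n\}$. The design is fixed and $g^*$ is arbitrary. The errors are i.i.d. with $Ee^{u\epsilon_i}\le e^{\sigma^2u^2/2}$ for all $u$. Neither their law nor $\sigma$ is known.

Split $D$, independently of the noise, into $K\ge2$ folds $D_1,\dots,D_K$ of size $m=n/K$, and put $D_{K+1}=D_1$. Write $\|h\|_D^2$ and $\|h\|_k^2$ for the averages of $h(x_i)^2$ over $D$ and $D_k$.

Let $\mathcal G$ be a linear space of functions and let $w\ge0$. If $w>0$, let $\|\cdot\|_{\mathcal G}$ be a Hilbert norm on $\mathcal G$. For each $\lambda$ in a finite set $\Lambda$, let $P_\lambda:\mathcal G\to(-\infty,\infty]$ be convex and not identically infinite. For a response vector $u\in\mathbb R^n$, define

$$\hat g_\lambda[u]\in\arg\min_{g\in\mathcal G}\ \frac12\|u-g\|_D^2+P_\lambda(g)+\frac w2\|g\|_{\mathcal G}^2 .$$

We assume that a minimizer exists for every $u$. Its fitted values are then unique. The retrained model is $\hat g_\lambda(\cdot|D)=\hat g_\lambda[y]$.

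The note [N] aims to show that choosing $\lambda$ for this model by K-fold cross-validation costs only a near-parametric term. The obstacle is that deleting a fold changes the law of the noise that the penalty faces, and a convex penalty can be very sensitive to this change (Proposition 3). We therefore keep the fold and refill it.

**The procedure.** For each $k$, draw an independent uniform bijection $\pi_k:D_k\to D_{k+1}$. For each $\lambda$ and $k$, start from $g^0=0$. For $t=1,\dots,T=\lceil\log n\rceil$, set $g^t=\hat g_\lambda[u^t]$, where

$$u^t_i=\begin{cases}y_i,& i\notin D_k,\\ g^{t-1}(x_i)+y_{\pi_k(i)}-g^{t-1}(x_{\pi_k(i)}),& i\in D_k.\end{cases}$$

Call the last iterate $\hat g^k_\lambda$. It does not use the responses in $D_k$. Select

$$\hat\lambda\in\arg\min_{\lambda\in\Lambda}\sum_{k=1}^K\|y-\hat g_\lambda^k\|_k^2$$

and report $\hat g_{\hat\lambda}(\cdot|D)$.

**The fold condition.** Let $\mathcal C$ contain every $g$ at which some $P_\lambda$ is finite. We require, for every $k$ and every $v\in\mathcal C-\mathcal C$,

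$$\|v\|_k^2\le K\eta\left(\|v\|_D^2+w\|v\|_{\mathcal G}^2\right)+\nu^2.\tag{F}$$

Typically $\eta$ is of order $1/K$, and $\nu$ is zero or near-parametric.

**Theorem 1.** Suppose (F) holds with $\eta\le1/8$. For each $\delta\in(0,1/2]$, with probability at least $1-4/n$,

$$\begin{aligned}\|\hat g_{\hat\lambda}(\cdot|D)-g^*\|_D\le{}&(1+\delta+12\eta)\min_{\lambda\in\Lambda}\|\hat g_\lambda(\cdot|D)-g^*\|_D\\&+C\left(\frac\sigma\delta\sqrt{\frac{K\log n\,(\log|\Lambda|+\log^2n)}n}+\nu+\frac{\|g^*\|_D}n\right),\end{aligned}$$

where $C$ is an absolute constant.

The comparison is with the realized error of the best fit on all $n$ observations. Apart from (F), the bound does not involve the dimension, the degrees of freedom or the smoothness of the penalty. The procedure does not depend on $\delta$.

**Corollary 2.** Let $P_\lambda=P_0+\sum_{j=1}^J\lambda_jP_j$, where $P_0,\dots,P_J$ are convex, nonnegative and vanish at $0$. Let $\bar\Lambda=[\lambda_{min},\lambda_{max}]^J$ with $\lambda_{min}>0$ and $\log(\lambda_{max}/\lambda_{min})\le n$. Run the procedure on the geometric grid of ratio $1+n^{-2}$ in $\bar\Lambda$. Use uniformly random folds, with $K$ at least a large absolute constant. Assume one of the following.

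**(i) Small leverage.** For all $v\in\mathcal G$ and all $i$,
$$v(x_i)^2\le\frac{n\left(\|v\|_D^2+w\|v\|_{\mathcal G}^2\right)}{K\log n}.$$
In this case put $\nu=0$.

**(ii) Entropy.** On the design points, $\mathcal C$ is bounded by $R$ and has sup-norm entropy at most $A/u^2$ at every radius $u\le R$. In this case put $\nu^2=K(A+R^2)\log n/n$.

Then for each $\delta\in(0,1/2]$, with probability at least $1-5/n$,

$$\begin{aligned}\|\hat g_{\hat\lambda}(\cdot|D)-g^*\|_D\le{}&\Big(1+\delta+\frac CK\Big)\inf_{\lambda\in\bar\Lambda}\|\hat g_\lambda(\cdot|D)-g^*\|_D\\&+C\left(\frac{\sigma\log n}\delta\sqrt{\frac{K(J+\log n)}n}+\nu+\frac{\|g^*\|_D}n\right).\end{aligned}$$

The two cases cover the following settings.

- **Linear models.** For $w=0$, (i) says that the diagonal of the hat matrix is at most $1/(K\log n)$. This allows dimension of order $n/(K\log n)$.
- **Bounded kernels.** If $|v(x_i)|\le\kappa\|v\|_{\mathcal G}$, then (i) holds for every design with $w=\kappa^2K\log n/n$. This ridge moves a fit $g$ by at most $\sqrt w\|g\|_{\mathcal G}$ (Lemma 5).
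- **High dimensions without a ridge.** Suppose $P_0$ confines the coefficients of $p$ features, each bounded by one, to an $\ell_1$ ball of radius $R$. Then (ii) holds with $A=CR^2\log n\log(2p)$, by Maurey's sampling argument (see Zhang 2002).

In each setting, let $K$ grow and $\delta$ shrink slowly. The ratio of the retrained error to the oracle error then tends to one whenever the oracle error dominates the remainder. The next result shows that neither the refilling nor a condition like (F) can simply be dropped.

**Proposition 3.**

(a) Let $K\ge2$, $d\ge CK^3$ and $n=dK$. There is a $d$-dimensional model with $N(0,1)$ noise, a norm penalty and folds satisfying (F) with $\eta=1/K$ and $w=\nu=0$, for which the following holds with probability at least $3/4$. The best $\lambda>0$ has squared error at most $C/n$. Ordinary K-fold cross-validation over $\lambda>0$, followed by retraining, has squared error at least $\sqrt d/(64Kn)$.

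(b) There are two convex penalties such that every estimator, for some $g^*$ and some noise law with $\sigma=1$, has error at least $1/2$ with probability at least $1/2$, although one of the two penalized fits has error zero.

**Earlier work.** For linear smoothers, comparisons with the best full-sample fit go back to Li (1987) and Kneip (1994). For general estimators, Lecué and Mitchell (2012) need an additional stability assumption to treat the retrained model. Feng and Simon (2020) obtain a near-parametric remainder under a Lipschitz assumption, but for the average of the fold fits and against an oracle trained on $n-m$ points.

Chetverikov, Liao and Chernozhukov (2021) obtain rates for the retrained Lasso. Chaudhuri and Chatterjee (2023) obtain rates for several denoisers under a modified cross-validation. Bellec and Zhang (2021) tune nonlinear estimators by Stein's unbiased risk estimate under Gaussian noise, with a remainder polynomial in the number of candidates. The training-size bias of K-fold cross-validation is quantified by Zou, Rahnama Rad and Maleki (2026) and by Zhu and Jiang (2027).

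Filling held-out entries with fitted values goes back to Wold (1978) and Craven and Wahba (1979), and resampling residuals to Efron (1979). We know of no earlier near-parametric oracle inequality for the full-sample fit with arbitrary convex penalties and an unknown noise law. We do not treat heteroscedastic noise, and we make no claim that the logarithms are optimal.

**Notation**

$C$ and $c$ are positive absolute constants that may change from line to line. The proofs use unnormalized norms:

$$|h|_S^2=\sum_{i\in S}h(x_i)^2,\qquad |h|=|h|_D,\qquad |h|_k=|h|_{D_k},\qquad [v]^2=|v|^2+nw\|v\|_{\mathcal G}^2.$$

Inner products $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_k$ are unnormalized too. With $s=\sqrt m\,\nu$, condition (F) reads $|v|_k^2\le\eta[v]^2+s^2$.

Put $S_k=D_k\cup D_{k+1}$ and $b=\sigma\sqrt{6\log n}$. The event $\mathcal E=\{\max_i|\epsilon_i|\le b\}$ has probability at least $1-1/n$.

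For a noise vector $e$, let $h_\lambda(e)=\hat g_\lambda[g^*+e]-g^*$. The *duplicated noise* $e^k$ equals $\epsilon_{\pi_k(i)}$ at $i\in D_k$ and $\epsilon_i$ elsewhere. Finally,

$$r_\lambda=|h_\lambda(\epsilon)|,\qquad Q_\lambda^2=\sum_{k=1}^K|\hat g_\lambda^k-g^*|_k^2.$$

## 2 Proof

The argument has two parts.

The first is deterministic. The refilling iteration nearly reproduces the full-sample fit with noise $e^k$, even though the noise is never observed.

The second shows that a convex estimator makes almost the same error under $e^k$ as under $\epsilon$. Two independent samples can be far apart in Euclidean distance even after sorting. However, all symmetric convex Lipschitz functions take nearly the same value on them, and the error of the estimator can be read from functions of this kind. (We do not use the chaining bound for noise-dependent classes in [N, Lemma 10], which fails for the one-element class $\{\epsilon\}$.)

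**Step 1:**

Fix $\lambda$ and $k$, and put $h^t=g^t-g^*$. Then

$$u^t=g^*+e^k+q^{t-1},$$

where $q^{t-1}_i=h^{t-1}(x_i)-h^{t-1}(x_{\pi_k(i)})$ on $D_k$ and $q^{t-1}_i=0$ elsewhere. Since $\pi_k$ is a bijection, $|q^{t-1}|\le\sqrt2|h^{t-1}|_{S_k}$. By Lemma 0(c), for every fold $j$,

$$|h^t-h_\lambda(e^k)|_j\le\sqrt2\,\eta|h^{t-1}|_{S_k}+s.\tag1$$

Applying (1) to the two folds in $S_k$ gives

$$|h^t|_{S_k}\le|h_\lambda(e^k)|_{S_k}+2\eta|h^{t-1}|_{S_k}+\sqrt2\,s.$$

Since $2\eta\le1/4$ and $h^0=-g^*$,

$$|h^{T-1}|_{S_k}\le\tfrac43\left(|h_\lambda(e^k)|_{S_k}+\sqrt2\,s\right)+4^{1-T}|g^*|_{S_k}.$$

Insert this in (1) with $t=T$ and $j=k$, and use $4^{-T}\le1/n$:

$$|\hat g^k_\lambda-g^*-h_\lambda(e^k)|_k\le\frac{4\sqrt2}3\eta\,|h_\lambda(e^k)|_{S_k}+\frac43s+\frac{|g^*|_{S_k}}{\sqrt2\,n}.\tag2$$

**Step 2:**

Take $\gamma=\delta/8\le1/16$ in Lemma 3, and let $\zeta$ be as defined there. With probability at least $1-3/n$, the event $\mathcal E$ holds and, for all $\lambda$, all $k$ and $S\in\{D_k,S_k\}$,

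$$\big||h_\lambda(e^k)|_S-|h_\lambda(\epsilon)|_S\big|\le2\gamma|h_\lambda(\epsilon)|_S+8\zeta/\gamma.$$

Take Euclidean norms over $k$. Each observation lies in one $D_k$ and in two of the $S_k$, so

$$\Big|\Big(\sum_k|h_\lambda(e^k)|_k^2\Big)^{1/2}-r_\lambda\Big|\le2\gamma r_\lambda+\frac{8\sqrt K\zeta}\gamma,$$

$$\Big(\sum_k|h_\lambda(e^k)|_{S_k}^2\Big)^{1/2}\le\sqrt2(1+2\gamma)r_\lambda+\frac{8\sqrt K\zeta}\gamma.$$

Combine these with (2), using $\frac83(1+2\gamma)\le3$ and $\sqrt K s=\sqrt n\,\nu$. For all $\lambda$,

$$|Q_\lambda-r_\lambda|\le a\,r_\lambda+\omega,\tag3$$

where

$$a=2\gamma+3\eta\le\frac12,\qquad\omega=\frac{10\sqrt K\zeta}\gamma+\frac43\sqrt n\,\nu+\frac{|g^*|}n.$$

**Step 3:**

The function $\hat g_\lambda^k$ is independent of the noise in $D_k$. The sub-Gaussian tail bound and a union bound give, with probability at least $1-1/n$, for all $\lambda$ and $k$,

$$|\langle\epsilon,\hat g^k_\lambda-g^*\rangle_k|\le\sigma\sqrt{2\log(2nK|\Lambda|)}\;|\hat g_\lambda^k-g^*|_k.$$

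Put $\tau=\sigma\sqrt{2K\log(2nK|\Lambda|)}$. Expanding the squares and using Cauchy–Schwarz over $k$,

$$\Big|\sum_k|y-\hat g_\lambda^k|_k^2-|\epsilon|^2-Q_\lambda^2\Big|\le2\tau Q_\lambda.$$

The definition of $\hat\lambda$ now gives $Q_{\hat\lambda}^2-2\tau Q_{\hat\lambda}\le Q_\lambda^2+2\tau Q_\lambda$. Hence

$$Q_{\hat\lambda}\le Q_\lambda+2\tau\quad\text{for all }\lambda\in\Lambda.\tag4$$

**Step 4:**

By (3) and (4), $(1-a)r_{\hat\lambda}\le(1+a)r_\lambda+2\omega+2\tau$. Since $a\le1/2$,

$$r_{\hat\lambda}\le(1+4a)\min_\lambda r_\lambda+4\omega+4\tau.$$

Here $4a=\delta+12\eta$. Dividing by $\sqrt n$ proves Theorem 1.

For Corollary 2, Lemma 4 gives (F) with $\eta\le48/K$ and with $C\nu$ in place of $\nu$, except with probability $1/n$. The grid satisfies $\log|\Lambda|\le CJ\log n$. By Lemma 5, every fit with $\lambda\in\bar\Lambda$ is within $\|y\|_D/n$ of a grid fit. On $\mathcal E$ this is at most $(\|g^*\|_D+b)/n$. ∎

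### 2.1 Lemmas

#### 2.1.1 Lemma 0

Let $F_u(g)=\frac12|u-g|^2+nP_\lambda(g)+\frac{nw}2\|g\|_{\mathcal G}^2$, and let $v=\hat g_\lambda[u]-\hat g_\lambda[u']$.

(a) For all $g$, $F_u(g)\ge F_u(\hat g_\lambda[u])+\frac12[g-\hat g_\lambda[u]]^2$.

(b) $[v]^2\le\langle u-u',v\rangle$. In particular $|v|\le|u-u'|$.

(c) If (F) holds and $u-u'$ is supported on one fold, then $|v|_j\le\eta|u-u'|+s$ for every fold $j$.

(Part (a) is the standard two-point inequality, also used in [N] and by Chetverikov et al.)

**Proof**

Write $\hat g=\hat g_\lambda[u]$. The function $F_u-\frac12[\,\cdot-\hat g]^2$ is convex. So for $t\in(0,1)$,

$$F_u(\hat g)\le F_u(\hat g+t(g-\hat g))\le(1-t)F_u(\hat g)+tF_u(g)-\tfrac{t(1-t)}2[g-\hat g]^2.$$

Subtract $F_u(\hat g)$, divide by $t$ and let $t\to0$ to get (a). Adding (a) for $u$ and for $u'$ gives (b).

For (c), let $D_k$ contain the support and put $\alpha=\eta|u-u'|$. By (F) and (b), $|v|_j^2\le\alpha|v|_k+s^2$ for every $j$. The case $j=k$ gives $|v|_k\le\alpha+s$. Substituting this back gives $|v|_j^2\le(\alpha+s)^2$. ∎

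#### 2.1.2 Lemma 1

Let $z\in[-b,b]^N$, and let $z_\pi$ be a uniformly random permutation of its coordinates. If $W:\mathbb R^N\to\mathbb R$ is convex and $\rho$-Lipschitz, then

$$Pr\left(|W(z_\pi)-EW(z_\pi)|\ge t\right)\le2\exp\left(-\frac{ct^2}{b^2\rho^2}\right).$$

(This is Theorem 3.1 of Adamczak, Chafaï and Wolff (2016), rescaled. It follows from the inequality of Talagrand (1995) for the symmetric group.)

#### 2.1.3 Lemma 2

Outside an event of probability $1/n$, the following holds on $\mathcal E$. For every $k$, every $\rho$, and every convex, $\rho$-Lipschitz, permutation-invariant $\varphi:\mathbb R^m\to\mathbb R$,

$$|\varphi(\epsilon_{D_k})-\varphi(\epsilon_{D_{k+1}})|\le C\rho\,b\log n.$$

The uniformity over $\varphi$ matters, because we apply the lemma to a function that depends on $\epsilon_{D_{k+1}}$.

**Proof**

Let $z$ and $z'$ be the errors on $D_k$ and $D_{k+1}$, sorted in decreasing order. The sum of the $j$ largest coordinates of a vector is convex and $\sqrt j$-Lipschitz. So is minus the sum of the $j$ smallest.

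Condition on the unordered $2m$ errors in $S_k$. Their arrangement is then uniform, and each of these sums has the same conditional mean on the two folds. Apply Lemma 1 and take a union bound over $j$ and $k$. Outside an event of probability $1/n$, on $\mathcal E$,

$$\Big|\sum_{i\le j}(z_i-z_i')\Big|\le\beta\sqrt j,\qquad\Big|\sum_{i>m-j}(z_i-z_i')\Big|\le\beta\sqrt j\qquad(1\le j\le m),\tag5$$

with $\beta=Cb\sqrt{\log n}$.

Let $p$ be a subgradient of $\varphi$ at $z$, so $|p|\le\rho$. Let $p^\downarrow$ be its decreasing rearrangement, and let $z''$ be the rearrangement of $z'$ ordered like $p$. By symmetry, convexity and the rearrangement inequality,

$$\varphi(z)-\varphi(z')=\varphi(z)-\varphi(z'')\le\langle p,z-z''\rangle\le\langle p^\downarrow,z-z'\rangle.$$

Let $p^+$ be the positive part of $p^\downarrow$, with $p^+_{m+1}=0$. Summation by parts and (5) give

$$|\langle p^+,z-z'\rangle|\le\beta\sum_j(p_j^+-p_{j+1}^+)\sqrt j=\beta\sum_jp_j^+\big(\sqrt j-\sqrt{j-1}\big)\le\beta\rho\sqrt{1+\log m}.$$

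The negative part is bounded in the same way, using the second half of (5). Exchanging $z$ and $z'$ completes the proof. ∎

#### 2.1.4 Lemma 3

Fix $\gamma\in(0,1/2]$. Let $\zeta=C_1b\big(\sqrt{\log(n|\Lambda|)}+\log n\big)$, where $C_1$ is a large absolute constant. With probability at least $1-3/n$, the event $\mathcal E$ holds and, for all $\lambda$, all $k$ and $S\in\{D_k,S_k\}$,

$$\big||h_\lambda(e^k)|_S-|h_\lambda(\epsilon)|_S\big|\le2\gamma|h_\lambda(\epsilon)|_S+\frac{8\zeta}\gamma.\tag6$$

(Reading the error of a least squares estimator from a localized supremum is an idea of Chatterjee (2014), extended to penalties by van de Geer and Wainwright (2017).)

**Proof**

Fix $\lambda$, $k$ and $S$. For $g\in\mathcal G$, write $h=g-g^*$ and

$$M_e(g)=\langle e,h\rangle-\tfrac12|h|^2-nP_\lambda(g)-\tfrac{nw}2\|g\|_{\mathcal G}^2.$$

This differs from $-F_{g^*+e}(g)$ by a term free of $g$. Its maximum $V(e)$ is therefore attained at $h=h_\lambda(e)$.

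For $\theta\in\{0,\gamma\}$ and $\rho\in\mathcal R=\{2^j\zeta:\ j\ge0,\ 2^j\le8n\}$, define

$$V_{\rho,\theta}(e)=\sup_{g:\ |h|_S\le\rho}\left\{M_e(g)+\tfrac\theta2|h|_S^2\right\}.$$

Discard any $\rho$ for which no feasible $g$ has finite penalty. This does not depend on the noise.

*Deterministic bounds.* Put $x(e)=|h_\lambda(e)|_S$. By Lemma 0(a), $M_e(g)\le V(e)-\frac12|h-h_\lambda(e)|^2$. Also $|h|_S\le x(e)+|h-h_\lambda(e)|$. Maximizing over the value of $|h-h_\lambda(e)|$ gives

$$V_{\rho,\theta}(e)\le V(e)+\frac{\theta\,x(e)^2}{2(1-\theta)}.\tag7$$

If $x(e)\le\rho$, evaluating at the maximizer of $M_e$ gives

$$V_{\rho,\theta}(e)\ge V(e)+\tfrac\theta2x(e)^2.\tag8$$

In particular, $V_{\rho,0}(e)=V(e)$ in this case.

*Comparison of the suprema.* Fix the coordinates outside $D_k$ at their values in $\epsilon$, and view $V_{\rho,\theta}$ as a function $W$ of the coordinates in $D_k$. It is a supremum of affine functions whose slopes have norm $|h|_k\le|h|_S\le\rho$. So $W$ is convex and $\rho$-Lipschitz. Its average $\varphi(z)=E_\pi W(z_\pi)$ has the same properties and is permutation-invariant.

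Condition on the errors outside $D_k$ and on the unordered errors in $D_k$. This fixes $W$, $\varphi$ and whether $\mathcal E$ occurs. On $D_k$, the vector $\epsilon$ is a uniform permutation of its own values, and $e^k$ is a uniform permutation of $\epsilon_{D_{k+1}}$.

Apply Lemma 1 and take a union bound over the at most $C|\Lambda|n^2$ choices of $(\lambda,k,S,\rho,\theta)$. Outside an event of probability $1/n$, on $\mathcal E$,

$$|V_{\rho,\theta}(\epsilon)-\varphi(\epsilon_{D_k})|+|V_{\rho,\theta}(e^k)-\varphi(\epsilon_{D_{k+1}})|\le C\rho b\sqrt{\log(n|\Lambda|)}.$$

Combine this with Lemma 2. With probability at least $1-3/n$, the event $\mathcal E$ holds and, for all these choices,

$$|V_{\rho,\theta}(\epsilon)-V_{\rho,\theta}(e^k)|\le\rho\zeta.\tag9$$

*Comparison of the errors.* Label $\{e,e'\}=\{\epsilon,e^k\}$ so that $x=x(e)\ge x'=x(e')$. It suffices to prove

$$x-x'\le2\gamma x'+8\zeta/\gamma.$$

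By Lemma 0(b), $x-x'\le|e-e'|\le2b\sqrt n$. Since $\zeta\ge b$, the claim is immediate if $x<\zeta$, if $\gamma\le n^{-1/2}$, or if $x'\ge2b\sqrt n/\gamma$.

In the remaining case $\zeta\le x\le4n\zeta$, so some $\rho\in\mathcal R$ lies in $[x,2x]$. Both maximizers are feasible for this $\rho$. Hence (9) with $\theta=0$ gives $V(e')\le V(e)+\rho\zeta$. Now use (8), (9) and (7) with $\theta=\gamma$:

$$V(e)+\frac\gamma2x^2\le V_{\rho,\gamma}(e')+\rho\zeta\le V(e)+\frac{\gamma x'^2}{2(1-\gamma)}+2\rho\zeta.$$

Since $1/(1-\gamma)\le1+2\gamma$, $x'\le x$ and $\rho\le2x$, we get

$$x^2\le(1+2\gamma)x'x+8x\zeta/\gamma.$$

Dividing by $x$ proves the claim. ∎

#### 2.1.5 Lemma 4

Let the folds be uniformly random. In each case of Corollary 2, condition (F) holds with probability at least $1-1/n$:

- in case (i), with $\eta=8/K$ and $\nu=0$;
- in case (ii), with $\eta=48/K$ and $\nu^2=CK(A+R^2)\log n/n$.

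(Both arguments are standard. The second is the level-set method used for restricted isometries by Haviv and Regev (2016).)

**Proof**

*Case (i).* We use the matrix Chernoff bound of Tropp (2011, Theorem 2.2). Sample without replacement from a finite set of positive semidefinite $N\times N$ matrices of norm at most $\ell$. If the expected sum has norm at most $\mu$, then for $u\ge\mu$ the sum has norm at least $u$ with probability at most $N(e\mu/u)^{u/\ell}$.

Let $\phi_i$ represent evaluation at $x_i$ in the Hilbert space defined by $[\,\cdot\,]$. These vectors span at most $n$ dimensions, and

$$\sum_i\phi_i\otimes\phi_i\preceq I,\qquad[\phi_i]^2\le\frac1{K\log n}.$$

Take $\mu=1/K$ and $u=8/K$. The norm of $\sum_{i\in D_k}\phi_i\otimes\phi_i$ exceeds $8/K$ with probability at most $n^{-7}$. A union bound over $k$ proves this case.

*Case (ii).* Consider the levels $u=2R,R,R/2,\dots$, stopping at the first one that is at most $2R/\sqrt n$. At level $u$, the set $\mathcal C-\mathcal C$ has a sup-norm $u/4$-net of log-cardinality at most $128A/u^2$.

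For a net element $\tilde v$, let $E=\{i:|\tilde v(x_i)|\ge3u/4\}$. The moment generating function of $|E\cap D_k|$ is at most that of the corresponding binomial variable (Hoeffding 1963, Theorem 4). Hence

$$Pr\left(|E\cap D_k|\ge2|E|/K+t\right)\le e^{-t}.$$

Take a union bound over net elements, levels and folds. With probability at least $1-1/n$, for all $v\in\mathcal C-\mathcal C$, all $u$ and all $k$,

$$\#\{i\in D_k:|v(x_i)|\ge u\}\le\frac2K\#\{i\in D:|v(x_i)|\ge u/2\}+\frac{128A}{u^2}+4\log n.$$

For $|z|\le2R$ we have

$$z^2\le4\sum_uu^21\{|z|\ge u\}+\frac{4R^2}n,\qquad\sum_uu^21\{|z|\ge u/2\}\le6z^2.$$

Multiply the counting bound by $4u^2$ and sum over the at most $C\log n$ levels. This gives

$$|v|_k^2\le\frac{48}K|v|^2+C(A+R^2)\log n.\qquad∎$$

#### 2.1.6 Lemma 5

Take the penalties of Corollary 2. If $|\lambda_j-\lambda_j'|\le\alpha\min(\lambda_j,\lambda_j')$ for all $j$, then

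$$\|\hat g_\lambda(\cdot|D)-\hat g_{\lambda'}(\cdot|D)\|_D\le\sqrt\alpha\,\|y\|_D.$$

If $g^\circ$ minimizes the criterion at $\lambda$ with the ridge removed, then $\|\hat g_\lambda(\cdot|D)-g^\circ\|_D\le\sqrt w\|g^\circ\|_{\mathcal G}$.

(The first bound replaces the path entropy bound of [N] and needs no derivatives. Similar bounds underlie approximate regularization paths, as in Mairal and Yu (2012).)

**Proof**

Let $g$ and $g'$ be the fits at $\lambda$ and $\lambda'$. Adding Lemma 0(a) for the two problems gives

$$|g-g'|^2\le n\sum_{j=1}^J(\lambda_j-\lambda_j')\big(P_j(g')-P_j(g)\big)\le\alpha n\big(P_\lambda(g)+P_{\lambda'}(g')\big).$$

Comparison with the zero function shows that $nP_\lambda(g)$ and $nP_{\lambda'}(g')$ are each at most $|y|^2/2$. This proves the first bound.

Adding Lemma 0(a) for the problems with and without the ridge gives $|g-g^\circ|^2\le\frac{nw}2\|g^\circ\|_{\mathcal G}^2$. ∎

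### 2.2 Proof of Proposition 3

**Part (a).** Take $d$ design points, each observed once in every fold, and let $\mathcal G$ be all functions on them. Then $\|v\|_k=\|v\|_D$, so (F) holds as stated.

Identify $g$ with $\theta=\sqrt K g\in\mathbb R^d$. Multiplied by $\sqrt K$, the responses in fold $k$ form a vector $z_k\sim N(\theta^*,KI)$. Let $\bar z$ be the mean of these vectors, and $\bar z_{-k}$ the mean without $z_k$.

Write vectors as $\theta=(\theta^0,\theta^\perp)\in\mathbb R\times\mathbb R^{d-1}$. Set

$$L=\frac{\sqrt d}{4K},\qquad\theta^*=\Big(\frac{\sqrt L}4,\,0\Big),\qquad p(\theta)=\max\Big(\frac{|\theta^0|}{\sqrt L},\,|\theta^\perp|\Big),\qquad P_\lambda=\frac{\lambda p}n.$$

The full fit minimizes $\frac12|z-\theta|^2+\lambda p(\theta)$ at $z=\bar z$. The ordinary fold fit, which averages the loss over the other folds as in [N], does so at $z=\bar z_{-k}$. Up to a positive factor, the cross-validation score is the average over $k$ of $|z_k-\hat\theta_k|^2$.

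The dual norm of $p$ is $\sqrt L|z^0|+|z^\perp|$. The residual has dual norm at most $\lambda$, and the fit is zero exactly when $z$ has dual norm at most $\lambda$. By symmetry, $\hat\theta^\perp$ is a nonnegative multiple of $z^\perp$, and $|\hat\theta^0|\le|z^0|$.

Let $\xi_k=\langle z_k^\perp,\bar z_{-k}^\perp\rangle/|\bar z_{-k}^\perp|$, which is $N(0,K)$. By Gaussian concentration and Markov's inequality, there is an absolute $C_0$ such that, with probability at least $3/4$,

$$|\bar z^0-\theta^{*0}|\le C_0,\qquad\frac1K\sum_k\big(\xi_k^2+(z_k^0-\theta^{*0})^2\big)\le C_0K,$$

$$|\bar z^\perp|\le\sqrt{d-1}+C_0,\qquad\min_k|\bar z_{-k}^\perp|\ge\sqrt{\frac{(d-1)K}{K-1}}-C_0\sqrt{\log K}.$$

Work on this event. If $d\ge CK^3$ with $C$ large, then $|\bar z_{-k}^\perp|\ge|\bar z^\perp|+L$ for all $k$, and $\sqrt L|\bar z^0|\le L/2$.

Suppose the full fit at $\lambda$ is nonzero. Then $\lambda<|\bar z^\perp|+L/2$, so each fold fit has

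$$|\hat\theta_k^\perp|\ge|\bar z_{-k}^\perp|-\lambda\ge L/2.$$

The score at $\lambda$ therefore exceeds the score of the zero fit by at least

$$\frac1K\sum_k\Big(\tfrac12|\hat\theta_k^\perp|^2-2\xi_k^2-(z_k^0)^2\Big)\ge\frac{L^2}8-\frac L8-2C_0K>0.$$

All fold fits vanish for large $\lambda$, so cross-validation does not select this $\lambda$. The retrained fit is thus zero, with squared error $L/(16n)=\sqrt d/(64Kn)$.

Now take $\lambda=|\bar z^\perp|$ and put $\rho=|\hat\theta^\perp|$ for the full fit. The bound on the residual gives $|\bar z^0-\hat\theta^0|\le\rho/\sqrt L$.

If $\rho>|\hat\theta^0|/\sqrt L$, then $p(\theta)=|\theta^\perp|$ near the fit. Stationarity would give $\rho=|\bar z^\perp|-\lambda=0$, a contradiction. Hence $\rho\le|\bar z^0|/\sqrt L\le1/2$, and $|\hat\theta-\theta^*|\le C_0+1$. The squared error at this $\lambda$ is at most $C/n$.

**Part (b).** Take distinct design points and let $\mathcal G$ be all functions on them. The zero penalty gives the fit $y$, and the indicator of $\{0\}$ gives the fit $0$.

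Consider two situations. In the first, $g^*=0$ and the errors are random signs. In the second, the values of $g^*$ are random signs and the errors are zero. In each, one of the two fits is exact.

The law of $y$ is the same in both situations, and the two targets $0$ and $y$ are at distance one. So the probabilities that an estimator has error at least $1/2$ sum to at least one. One of them is at least $1/2$. If it is the second, some fixed sign vector $g^*$ attains that bound. ∎

## References

[N] *K-Fold Cross-Validation.* Unsigned note.

Adamczak, R., Chafaï, D. and Wolff, P. (2016). Circular law for random matrices with exchangeable entries. *Random Structures Algorithms.*

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.*

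Chaudhuri, A. and Chatterjee, S. (2023). A cross-validation framework for signal denoising with applications to trend filtering, dyadic CART and beyond. *Ann. Statist.*

Chetverikov, D., Liao, Z. and Chernozhukov, V. (2021). On cross-validated Lasso in high dimensions. *Ann. Statist.*

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numer. Math.*

Efron, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.*

Feng, J. and Simon, N. (2020). An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. *Statist. Sinica.*

Haviv, I. and Regev, O. (2016). The restricted isometry property of subsampled Fourier matrices. *SODA.*

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.*

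Lecué, G. and Mitchell, C. (2012). Oracle inequalities for cross-validation type procedures. *Electron. J. Stat.*

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.*

Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization path. *ICML.*

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS.*

Tropp, J. A. (2011). Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*

van de Geer, S. and Wainwright, M. J. (2017). On concentration for (regularized) empirical risk minimization. *Sankhyā A.*

Wold, S. (1978). Cross-validatory estimation of the number of components in factor and principal components models. *Technometrics.*

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.*

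Zhu, L. and Jiang, J. (2027). A sharp boundary for cross-validated lasso penalties. arXiv:2612.48699.

Zou, H., Rahnama Rad, K. and Maleki, A. (2026). A stability theory of cross-validation: bias and variance in high dimensions. arXiv:2612.22189.
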